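# Lasso Can Be Unstable on Typical Data: An Exponential Sample Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xu, Caramanis and Mannor proved that Lasso is not uniformly stable, using a training set with several optimal solutions and one decisive sample. We determine how far this result extends to i.i.d. data. Take $d$ bounded features, bounded labels, a fixed regularization parameter in $(0,1/4]$, and a fixed order for breaking ties. Consider the expected effect of deleting one sample on the loss at the worst test point, averaged over sample sizes between $n$ and $2n$. For the worst distribution, this effect is $\min\{1,2^d/\sqrt n\}$, up to a factor polynomial in $d$. A distribution-free guarantee therefore requires about $4^d$ samples, and that many suffice. With $\log_4 n+O(1)$ nearly identical features, there is a distribution under which, with probability $0.99$, the solution is unique and deleting *any* sample moves almost all the weight from one feature to another. If the regularization parameter may be arbitrarily small, the threshold for stability of the selected feature set becomes $9^d$.

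**Index Terms**—Stability, Sparsity, Lasso, Leave-one-out, Random walks

## 1 Introduction

Given a data matrix $A$ and labels $\mathbf b$, Lasso [3] fits a linear model and selects features at the same time. One would like its answer to depend little on any single observation. Uniform stability [2] demands this of every training set, and $\ell_2$-regularized regression meets the demand at rate $1/n$.

Xu, Caramanis and Mannor [1] showed that a broad class of sparse algorithms, including Lasso, does not. They duplicate the features, so that several solutions tie, and add one sample that breaks the tie. This leaves open whether instability is confined to exceptional training sets and exceptional samples. Indeed, [1] remarks that distribution-dependent notions of stability seem difficult to evaluate, and asks for notions that are compatible with sparsity.

Stability on random training sets was studied in [4]. For empirical risk minimization over a fixed finite class with several risk minimizers, the probability of a switch has order $n^{-1/2}$ [5]. For Lasso, positive results are known under assumptions on the design: leave-one-out cross-validation is risk consistent [6], and the loss is stable in a Gaussian linear model, although the comparison of two fits need not be relatively stable [7]. On fixed data, the regularization path can have $(3^d+1)/2$ segments [8], but only polynomially many after random perturbation [9]. A long path does not by itself imply instability on random data, since sampling perturbs the whole design and may miss most segments.

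In this paper, we keep the definition used in [1] but draw the training set at random. We show that Lasso can remain unstable until it has seen $4^d$ samples, even when its solutions are unique, and that the base $4$ is optimal for bounded data and fixed regularization. For the lower bound, we make Lasso evaluate a circuit whose input is the sampling noise. For the upper bound, we count the sign changes of a polynomial along an arbitrary random walk.

Two ideas in the construction are borrowed. Layered energies with geometrically decreasing weights are known to imitate feedforward networks [10], [11], and repeated folding is a standard source of exponentially many oscillations [8], [12]. The random walk estimate is related to the one-dimensional bound of [13] and to bounds on the average sensitivity of polynomial threshold functions [14], [15], but does not use them.

Section 2 gives the definitions, and Section 3 proves the threshold. Section 4 treats arbitrarily small regularization. Section 5 explains why the restrictions in our statements are needed, and Section 6 concludes.

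**Notations:** Vectors are boldface, $\mathbf 1$ is the all-ones vector, and $\mathbf e_j$ is a coordinate vector. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Signs take values in $\{-1,0,1\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Setup and Assumptions

The sample space is $\mathcal Z=[-1,1]\times[-1,1]^d$. On a training set $S=(\mathbf b,A)$ of size $m$, Lasso minimizes

$$\frac1{2m}\|A\mathbf w-\mathbf b\|_2^2+\lambda\|\mathbf w\|_1. \tag{1}$$

Comparison with $\mathbf w=\mathbf 0$ shows that every minimizer has $\|\mathbf w\|_1\le B\triangleq 1/(2\lambda)$.

Arbitrary choices among tied solutions can be unstable for trivial reasons, so an upper bound needs a rule for ties. Some minimizer always has linearly independent active columns, and such a minimizer is determined by its sign vector [16].

*Assumption 1:* Among the minimizers with linearly independent active columns, the output $\mathbb L_S$ is the one whose sign vector comes first in a fixed ordering of $\{-1,0,1\}^d$.

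This rule identifies redundant features in the sense of [1]. Our lower bounds do not depend on it, because they count only training sets with a unique minimizer.

As in [1], the loss is $l(\mathbf w,(b,\mathbf a))=|b-\mathbf a^\top\mathbf w|$, and two solutions are compared by

$$\Delta(\mathbf w,\mathbf w')\triangleq\max_{z\in\mathcal Z}|l(\mathbf w,z)-l(\mathbf w',z)|.$$

This satisfies the triangle inequality and is at most $\|\mathbf w-\mathbf w'\|_1$. Equality holds on the unit $\ell_1$ ball, by taking $b=1$ and $\mathbf a=\operatorname{sign}(\mathbf w-\mathbf w')$. Uniform stability is the supremum of $\Delta(\mathbb L_S,\mathbb L_{S^{\setminus i}})$ over $S$ and $i$, where $S^{\setminus i}$ omits the $i$th sample.

Now let $z_1,z_2,\dots$ be i.i.d. with law $\mu$. Write $S_m=(z_1,\dots,z_m)$ and $\mathbb L_m=\mathbb L_{S_m}$. By symmetry, deleting any given sample has the same effect in distribution as deleting the last one.

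*Definition 1:* The *typical instability* and the *selection instability* of Lasso are

$$\bar\beta_n(\mu)=\frac1n\sum_{m=n+1}^{2n}\mathbb E\,\Delta(\mathbb L_m,\mathbb L_{m-1}),\qquad 
\bar\sigma_n(\mu)=\frac1n\sum_{m=n+1}^{2n}\Pr(\operatorname{supp}\mathbb L_m\ne\operatorname{supp}\mathbb L_{m-1}).$$

Averaging over $m$ discounts instability that occurs at only one sample size; see Example 1.

## 3 The Main Theorem

The following theorem locates the sample size at which Lasso becomes stable for every distribution.

*Theorem 1:* Let $d\ge10$, $n\ge C$ and $0<\lambda\le1/4$.

(i) Some distribution $\mu$ on $\mathcal Z$ satisfies
$$\min\{\bar\beta_n(\mu),\bar\sigma_n(\mu)\}\ge c\min\{1,2^d/\sqrt n\}.$$

(ii) Some distribution on $\mathcal Z$, depending only on $d$ and $\lambda$, satisfies
$$\Pr\big(\Delta(\mathbb L_m,\mathbb L_{m-1})\ge1/8\big)\ge c\qquad\text{whenever } Cd\log d\le m\le4^d.$$

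(iii) If $\lambda\ge n^{-1/9}$ and Assumption 1 holds, then every distribution $\mu$ on $\mathcal Z$ satisfies
$$\bar\sigma_n(\mu)\le\frac{Cd^4\,2^d}{\sqrt n},\qquad \bar\beta_n(\mu)\le\frac{Cd^4\,2^d}{\lambda\sqrt n}.$$

For fixed $\lambda$, the worst typical instability thus tends to zero if $d\le\log_4n-5\log_2\log n$, and stays bounded away from zero if $d\ge\log_4n$. A few more features allow every sample to be decisive. Throughout, $W\triangleq1-2\lambda$.

*Theorem 2:* Let $0<\epsilon<1$, $0<\lambda\le1/4$ and $n\ge n_0(\epsilon)$. There is a distribution on $\mathcal Z$, with $d\le\log_4(n/\epsilon)+6$ features, under which the following holds with probability at least $1-\epsilon$. For all $m\in[n,n+n^{1/3}]$ and all $i\le m$, the minimizers on $S_m$ and on $S_m^{\setminus i}$ are unique. One is within $\ell_1$ distance $\epsilon$ of $W\mathbf e_{d-1}$, and the other is within $\epsilon$ of $W\mathbf e_d$.

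### 3.1 Evaluating a circuit with Lasso

Write $M=\mathbf 1^\top\mathbf w$. A *circuit* is a list of affine functions $g_j(M,w_1,\dots,w_{j-1})$, $1\le j<d$. Its *output* at input $M^*$ is the vector $\mathbf h$ given by

$$h_j=g_j(M^*,h_1,\dots,h_{j-1})_+\quad(j<d),\qquad h_d=M^*-\sum_{j<d}h_j.$$

We use two *main samples*, $z_+=(1,\mathbf 1)$ and $z_-=(W,\mathbf 1)$. The $j$th *gate sample* is the pair $(b,\mathbf a)$ for which

$$\mathbf a^\top\mathbf w-b=\delta^j(w_j-g_j)\quad\text{for all }\mathbf w.$$

It lies in $\mathcal Z$ for small $\delta>0$. On these samples all features agree up to $O(\delta)$, so the construction is a perturbation of the redundant features of [1].

For a training set of $m$ such samples, let $N$ count the main samples, let $N_+$ count the copies of $z_+$, and put $D=2N_+-m$. Call the set *complete* if $N\ge1$ and every gate sample occurs.

*Lemma 1:* Fix a circuit and the multiplicities of a complete training set. The minimizer of (1) is unique. Let $\mathbf h$ be the output at

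$$M^*=W+\lambda D/N,$$

and suppose that $h_d>0$. Then the minimizer tends to $\mathbf h$ as $\delta\to0$. For small $\delta$, its $\ell_1$ norm is less than $1$, and its $j$th coordinate vanishes whenever $g_j(M^*,h_1,\dots,h_{j-1})<0$.

*Proof:* Use the coordinates $\mathbf v=(v_0,\dots,v_{d-1})=(M,w_1,\dots,w_{d-1})$. Put $g_0=M^*$, $q_0=N/m$ and $q_j=\delta^{2j}N_j/m$, where $N_j$ counts the $j$th gate sample. The mean label of the main samples is $M^*+\lambda m/N$. Since $|t|=t+2t_-$, the objective equals, up to an additive constant,

$$Q(\mathbf v)+2\lambda\sum_{j=1}^d(w_j)_-,\qquad Q(\mathbf v)=\frac12\sum_{j=0}^{d-1}q_j(v_j-g_j)^2.$$

The functions $v_j-g_j$ form a unit triangular system. Hence $Q$ is a strictly convex quadratic, and the minimizer is unique.

Let $\mathbf v$ minimize $Q$ subject to $v_1,\dots,v_{d-1}\ge0$. We have $\partial_jQ=q_j(v_j-g_j-\rho_j)$, where

$$\rho_j=\sum_{i>j}\frac{q_i}{q_j}(v_i-g_i)\,\partial_jg_i.$$

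The optimality conditions are therefore

$$v_0=M^*+\rho_0,\qquad v_j=(g_j+\rho_j)_+\quad(j\ge1). \tag{2}$$

With $\boldsymbol\rho=\mathbf 0$, this recursion gives $\mathbf v^*=(M^*,h_1,\dots,h_{d-1})$. As $t\mapsto t_+$ is Lipschitz, induction on $j$ gives $\|\mathbf v-\mathbf v^*\|=O(\|\boldsymbol\rho\|)$. The definition of $\rho_j$ gives $\|\boldsymbol\rho\|=O(\delta^2)(1+\|\mathbf v-\mathbf v^*\|)$. The implied constants do not depend on $\delta$, so both norms are $O(\delta^2)$.

For small $\delta$ it follows that $w_d>0$. Also $\partial_0Q=0$, and for $j\ge1$ we have $0\le\partial_jQ=O(\delta^2)\le2\lambda$, with $\partial_jQ=0$ if $v_j>0$. The subdifferential of $2\lambda t_-$ at zero is $[-2\lambda,0]$, so $\mathbf v$ minimizes the full objective. The claim about zeros follows from (2). Finally, $D\le N$ gives $\|\mathbf h\|_1=M^*\le1-\lambda$. □

Both of our circuits begin with $k$ folds. Given affine functions $U(M)$ and $u_0(M)$ and a number $\eta>0$, set

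$$g_j=\eta(u_{j-1}-U/2),\qquad u_j=2u_{j-1}-4w_j/\eta\qquad(1\le j\le k). \tag{3}$$

Let $\tau(t)$ be the distance from $t$ to the nearest even integer, so that $\tau(2t)=2\tau(t)-4(\tau(t)-1/2)_+$. Suppose that, at the input, $U>0$ and $\theta\triangleq2^ku_0/U\in[0,2^k]$. By induction, $u_j=U\tau(2^{j-k}\theta)$ at the output. In particular,

$$u_k=U\tau(\theta),\qquad 0\le h_j\le\eta U/2\quad(j\le k). \tag{4}$$

### 3.2 The lower bounds

*Proof of Theorem 2:* Let $k$ be the least integer with $2^{k-2}\ge\sqrt{2n/\epsilon}$, and let $d=k+2$. Put $\alpha=\epsilon/10$. Use (3) and one further gate, with

$$\eta=\frac\alpha k,\qquad U=1,\qquad u_0=\frac12+\frac{n(M-W)}{2^k\lambda},\qquad g_{k+1}=(W-2\alpha)u_k.$$

Give probability $1/2$ to $z_+$, probability $n^{-3/4}$ to each gate sample, and the rest to $z_-$.

Then $D$ performs a simple random walk. By Chebyshev's inequality, $S_n$ has $|D|\le2^{k-2}$ with probability at least $1-\epsilon/2$. With probability tending to one, every gate sample occurs at least twice in $S_n$, and $S_{2n}$ contains at most $n^{1/3}$ gate samples.

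On these events, every training set in the statement is complete, with $|N-n|\le n^{1/3}+1$ and $|D|\le2^{k-2}+n^{1/3}+1$. For large $n$, it therefore has $|M^*-W|\le\alpha$ and

$$\theta=2^{k-1}+nD/N=2^{k-1}+D+O_\epsilon(n^{-1/6})\in[0,2^k].$$

By (4), $\sum_{j\le k}h_j\le\alpha/2$ and $h_{d-1}=(W-2\alpha)\tau(\theta)$. Hence $h_d\ge\alpha/2$, and

$$\big\|\mathbf h-W\tau(\theta)\mathbf e_{d-1}-W(1-\tau(\theta))\mathbf e_d\big\|_1\le6\alpha.$$

The integer $D$ has the parity of the sample size. So $\tau(\theta)$ is within $\alpha$ of $0$ for even sizes, and within $\alpha$ of $1$ for odd sizes.

Only finitely many multiplicity vectors are involved. By Lemma 1, a single $\delta$ puts all the minimizers within $\alpha$ of their circuit outputs. They are then within $9\alpha$ of $W\mathbf e_d$ for even sizes, and of $W\mathbf e_{d-1}$ for odd sizes. Every deletion changes the parity. □

To cover many sample sizes with one distribution, we let the oscillations accelerate as the sampling noise shrinks. We use the de Moivre–Laplace estimate: for fixed $p\in(0,1)$ and $R$, and large $N$, a $\mathrm{Bin}(N,p)$ variable takes each integer value within $R\sqrt N$ of its mean with probability at least $c_{p,R}/\sqrt N$.

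*Proof of Theorem 1(i) and (ii):* Put

$$k=d-4,\qquad f_0=\min\Big\{\frac1{16},\frac{2^k}{3\sqrt n}\Big\},$$

and choose an irrational $f\in[f_0/2,f_0]$. Use (3) with $\eta=1/(4d)$, $U=(M-W)/\lambda$ and $u_0=2^{-k}f$. Append the gates

$$g_{k+1}=\eta(u_k-U/2),\qquad g_{k+2}=\eta(u_k-U/2-\gamma),\qquad g_{k+3}=\frac{w_{k+1}-w_{k+2}}{3\eta\gamma},$$

where $\gamma>0$ is chosen below.

Call a complete set *admissible* if its size is at most $2n$ and $\sqrt N/2\le D\le\sqrt N$. Such a set has $U=D/N\in(0,1]$, and $\theta=fN/D$ is an irrational number in $[0,2^k]$. Choose $\gamma$ smaller than the finitely many positive numbers $U|\tau(\theta)-1/2|$ that arise. Write $\chi=1$ if $\tau(\theta)>1/2$, and $\chi=0$ otherwise. Then

$$h_{k+3}=\chi/3,\qquad h_d\ge1/2-1/3-1/8>0.$$

By Lemma 1, we can fix $\delta$ so that on every admissible set the minimizer lies in the unit $\ell_1$ ball, feature $k+1$ is selected exactly when $\chi=1$, and $|w_{k+3}-\chi/3|\le1/24$. Two admissible sets with different $\chi$ thus give solutions with different supports and with $\Delta\ge1/4$.

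Give probability $1/2$ to $z_+$ and $1/4$ to $z_-$, and divide the rest equally among the gate samples. Fix $m$ with

$$Cd\log d\le m\le2n,\qquad f_0\sqrt m\ge12. \tag{5}$$

With probability at least $1/2$, the set $S_{m-1}$ contains every gate sample, and their total number $K$ satisfies $|K-m/4|\le\sqrt m$. Condition on such gate counts. The two extensions of $S_{m-1}$ by $z_+$ and by $z_-$ both have $N=m-K\ge m/2$. Their values of $D$ are $D'+1$ and $D'-1$, where $D'$ is the value for $S_{m-1}$.

Let $D$ run through the integers of the parity of $m$ in $[\sqrt N/2,\sqrt N]$. Then $\theta=fN/D$ decreases in steps of at most $8f\le1/2$, by a total of at least $f\sqrt N-1$. Since $\chi$ switches at every point of $\mathbb Z+1/2$, it differs on at least $f\sqrt N-2\ge f\sqrt N/2$ consecutive pairs.

The number of copies of $z_+$ in $S_{m-1}$ is conditionally $\mathrm{Bin}(N-1,2/3)$, so $D'$ has conditional mean $O(\sqrt m)$. Hence $D'$ equals the midpoint of any given pair with probability at least $c/\sqrt m$. The two extensions are therefore admissible, with different $\chi$, with probability at least $cf_0$.

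In that case, one of their solutions is at $\Delta$-distance at least $1/8$ from $\mathbb L_{m-1}$, and one has a different support from $\mathbb L_{m-1}$. Each extension occurs with probability at least $1/4$. Under (5), we conclude that

$$\Pr\big(\Delta(\mathbb L_m,\mathbb L_{m-1})\ge1/8\big)\ge cf_0,\qquad\Pr(\operatorname{supp}\mathbb L_m\ne\operatorname{supp}\mathbb L_{m-1})\ge cf_0.$$

For (ii), take $n=4^d$, so that $f_0=1/48$. For (i), use the construction with $\min\{d,\lfloor\log_4n\rfloor\}$ features and set all other features to zero; their coefficients vanish in every minimizer. Then (5) holds for all $m\in(n,2n]$, and $f_0\ge c\min\{1,2^d/\sqrt n\}$. □

### 3.3 The upper bound

The next lemma needs no moment, symmetry or nondegeneracy assumption.

*Lemma 2:* Let $\mathbf x_m=\mathbf v_1+\dots+\mathbf v_m$ have i.i.d. steps in $\mathbb R^\nu$, and let $p$ be a polynomial of degree at most $r$, where $r\ge1$. Then

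$$\frac1n\sum_{m=n+1}^{2n}\Pr\big(\operatorname{sign}p(\mathbf x_m)\ne\operatorname{sign}p(\mathbf x_{m-1})\big)\le Cr\sqrt{\frac{\nu\log(r+1)}n}.$$

*Proof:* For $q(t)=p(\mathbf x+t\mathbf v)$, let $V(\mathbf x,\mathbf v)$ count the sign variations in $q(0),q'(0),\dots,q^{(r)}(0)$, ignoring zeros. If $q\not\equiv0$, the Budan–Fourier theorem [17] states that $V(\mathbf x,\mathbf v)-V(\mathbf x+\mathbf v,\mathbf v)$ is at least the number of roots of $q$ in $(0,1]$. In the reverse direction, $V(\mathbf x+\mathbf v,-\mathbf v)-V(\mathbf x,-\mathbf v)$ is at least the number of roots in $[0,1)$. Thus $\Psi(\mathbf x,\mathbf v)\triangleq V(\mathbf x,-\mathbf v)-V(\mathbf x,\mathbf v)$ satisfies $|\Psi|\le r$ and

$$\mathbb I\{\operatorname{sign}p(\mathbf x+\mathbf v)\ne\operatorname{sign}p(\mathbf x)\}\le\Psi(\mathbf x+\mathbf v,\mathbf v)-\Psi(\mathbf x,\mathbf v). \tag{6}$$

If $q\equiv0$, both sides vanish.

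Put $\psi(\mathbf x)=\mathbb E\Psi(\mathbf x,\mathbf v_1)$ and

$$R_m=\mathbb E\sup_{\mathbf x}\Big|\frac1m\sum_{i\le m}\Psi(\mathbf x,\mathbf v_i)-\psi(\mathbf x)\Big|.$$

Independence gives $\mathbb E\Psi(\mathbf x_{m-1},\mathbf v_m)=\mathbb E\psi(\mathbf x_{m-1})$. Exchangeability gives

$$\mathbb E\Psi(\mathbf x_m,\mathbf v_m)=\mathbb E\,\frac1m\sum_{i\le m}\Psi(\mathbf x_m,\mathbf v_i)\le\mathbb E\psi(\mathbf x_m)+R_m.$$

Summing (6) along the walk, the terms in $\psi$ telescope. The expected number of sign changes is therefore at most $2r+\sum_{m=n+1}^{2n}R_m$.

To bound $R_m$, write $\Psi$ as a signed sum of the $2r$ indicators $\mathbb I\{V(\mathbf x,\pm\mathbf v)\ge j\}$, $1\le j\le r$. For fixed $\mathbf v$, each is determined by the signs of $r+1$ polynomials of degree at most $r$ in $\mathbf x$. By Warren's bound [18], $L\ge\nu$ such polynomials have at most $(8erL/\nu)^\nu$ sign patterns. If one of these indicator classes, indexed by $\mathbf x$, shatters $H\ge\nu$ points, then $2^H\le(8er(r+1)H/\nu)^\nu$. Its VC dimension is thus at most $C\nu\log(r+1)$.

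A class of VC dimension at most $H$ has expected uniform deviation at most $C\sqrt{H/m}$ [19]. Hence $R_m\le Cr\sqrt{\nu\log(r+1)/m}$, which proves the lemma. □

*Proof of Theorem 1(iii):* The statistics $\mathbf x_m=(G,\mathbf y,m)=(A^\top A,A^\top\mathbf b,m)$ form a random walk in dimension $d^2+d+1$. For polynomials of degree at most $d$, the bound of Lemma 2 is at most $\Gamma\triangleq Cd^3/\sqrt n$.

For a sign vector $\mathbf s$ with support $T$, let

$$p_0=\det G_{TT},\qquad (p_j)_{j\in T}=\operatorname{adj}(G_{TT})(\mathbf y_T-\lambda m\mathbf s_T),$$

with $p_0=1$ if $T$ is empty. By the optimality conditions for (1), $\mathbf s$ is the sign vector of a minimizer with independent active columns exactly when

$$p_0>0,\qquad s_jp_j>0\ \ (j\in T),\qquad\Big|y_jp_0-\sum_{i\in T}G_{ji}p_i\Big|\le\lambda mp_0\ \ (j\notin T). \tag{7}$$

That minimizer has $w_j=p_j/p_0$ on $T$. Condition (7) depends on the signs of at most $2d+1$ polynomials of degree at most $d$ in $\mathbf x_m$.

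Let $\mathcal S$ be a deterministic set of sign vectors, and put $\pi=\max_{n\le m\le2n}\Pr(\operatorname{sign}\mathbb L_m\notin\mathcal S)$. Suppose that $\mathbb L_{m-1}$ and $\mathbb L_m$ have different sign vectors, both in $\mathcal S$. By Assumption 1, the one that comes first in the ordering satisfies (7) at exactly one of the two times. One of its polynomials therefore changes sign, and so

$$\bar\sigma_n\le(2d+1)|\mathcal S|\Gamma+2\pi. \tag{8}$$

Suppose instead that the two sign vectors equal the same $\mathbf s\in\mathcal S$. The change in $w_j$ is then the measure of the set of $t\in[-B,B]$ for which $p_j-tp_0$ changes sign. Integrate Lemma 2 over $t$, and sum over $j$ and $\mathbf s$. Using $\Delta\le2B$ in all other cases, we obtain

$$\bar\beta_n\le2B\big[(3d+1)|\mathcal S|\Gamma+2\pi\big]. \tag{9}$$

It remains to find $\mathcal S$ with $|\mathcal S|\le2^d$ and small $\pi$. Let $\Sigma=\mathbb E\,\mathbf a\mathbf a^\top$ and $\bar{\mathbf y}=\mathbb E\,b\mathbf a$. Let $\mathbf w^*$ minimize

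$$F(\mathbf w)=\tfrac12\mathbf w^\top\Sigma\mathbf w-\bar{\mathbf y}^\top\mathbf w+\lambda\|\mathbf w\|_1.$$

As before, $\|\mathbf w^*\|_1\le B$. Let $\zeta$ be the largest entrywise deviation of $(G/m,\mathbf y/m)$ from $(\Sigma,\bar{\mathbf y})$. On the $\ell_1$ ball of radius $B\ge2$, the function $F$ differs from its empirical version by at most $\zeta(B^2/2+B)\le\zeta B^2$. Optimality of $\mathbf w^*$ and of $\mathbb L_m$ gives

$$(\mathbb L_m-\mathbf w^*)^\top\Sigma(\mathbb L_m-\mathbf w^*)\le2\big(F(\mathbb L_m)-F(\mathbf w^*)\big)\le4\zeta B^2=\zeta/\lambda^2. \tag{10}$$

Put $\mathbf r=(\mathbf y-G\mathbb L_m)/m$ and $\mathbf r^*=\bar{\mathbf y}-\Sigma\mathbf w^*$. Since $\Sigma_{jj}\le1$, the Cauchy–Schwarz inequality and (10) yield

$$\|\mathbf r-\mathbf r^*\|_\infty\le\zeta(1+B)+\sqrt\zeta/\lambda.$$

This is less than $\lambda$ when $\zeta\le\lambda^4/4$. A nonzero coordinate $w_j$ of $\mathbb L_m$ has $r_j=\lambda\operatorname{sign}w_j$, so its sign must then be that of $r_j^*$.

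Take $\mathcal S=\prod_j\{0,\operatorname{sign}r_j^*\}$. By Hoeffding's inequality and $\lambda\ge n^{-1/9}$,

$$\pi\le2(d^2+d)e^{-n\lambda^8/32}\le Cd^2/\sqrt n.$$

Substitution in (8) and (9) completes the proof. □

## 4 Generalization to Arbitrary Regularization

The factor $2^d$ arises because, with high probability, each feature is either absent or present with a sign fixed by the distribution. When $\lambda$ is very small, a feature can visit all three states. The next theorem shows that this raises the threshold from $4^d$ to $9^d$. Its proof, given in Appendix A, uses a threefold recursion in the spirit of [8], designed to tolerate random multiplicities.

*Theorem 3:* Let $d\ge2$ and $n\ge C$. Under Assumption 1,

$$c\min\{1,3^d/\sqrt n\}\le\sup_{\lambda>0}\ \sup_\mu\ \bar\sigma_n(\mu)\le Cd^4\,3^d/\sqrt n.$$

The lower bound uses distributions on $\mathcal Z$. The upper bound holds for every distribution on $\mathbb R^{d+1}$.

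## 5 Discussion

We have averaged over sample sizes, used ill-conditioned designs, and kept the worst test point of [1]. The following examples explain these choices. In each, $0<\lambda\le1/4$.

*Example 1 (A single sample size):* Without averaging, the upper bound fails even for $d=2$. Let $n\ge3$. Give the only gate sample probability $1/n$, and give the rest to $z_+$. With probability at least $1/e$, the gate sample occurs exactly once in $S_n$. A set of size $m$ with one gate sample has input $M_m^*=W+\lambda(m-2)/(m-1)$. Choose $g_1$ with $g_1(M_n^*)=1/4$ and $g_1(M_{n-1}^*)=-1$. By Lemma 1, deleting any main sample changes $w_1$ from nearly $1/4$ to zero. Theorem 1(iii) shows that with so few features this behavior cannot persist as the sample grows.

*Example 2 (Well-conditioned designs):* Suppose that $A^\top A/m$ has least eigenvalue $\kappa>0$. On the $\ell_1$ ball of radius $B$, one deletion changes each coordinate of the gradient of the quadratic term by at most $2(1+B)/m$. Strong convexity then gives $\kappa\|\mathbf u\|_2^2\le2(1+B)\|\mathbf u\|_1/m$ for the change $\mathbf u$ in the solution. Hence $\Delta\le2d/(\kappa\lambda m)$. For fixed $\lambda$, any example like Theorem 2 must be ill-conditioned, although we have not tried to optimize the conditioning of ours.

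*Example 3 (Test points from the distribution):* The all-i-LOO notion discussed in [1] evaluates the loss at the deleted sample. For this notion, the standard persistence argument [20] rules out an exponential threshold. Indeed, $\mathbb E\zeta\le C\sqrt{\log(2d)/m}$. By independence and (10) at size $m-1$, we have $\mathbb E(\mathbf a_m^\top(\mathbb L_{m-1}-\mathbf w^*))^2\le\mathbb E\zeta/\lambda^2$. Replacing $\Sigma$ by $G/m$ in (10) costs at most another $\zeta/\lambda^2$, so exchangeability gives a similar bound for $\mathbb L_m$. Therefore

$$\mathbb E|l(\mathbb L_m,z_m)-l(\mathbb L_{m-1},z_m)|\le C\lambda^{-1}\big(\log(2d)/m\big)^{1/4}.$$

The exponential threshold thus concerns the coefficients, the selected features, and predictions away from the training distribution.

## 6 Conclusion

The instability of Lasso found in [1] does not require tied solutions, a rare training set, or a special sample. For bounded data and fixed regularization, it can persist under i.i.d. sampling until $n=4^d$. With a fixed tie-breaking order, and on average over sample sizes, it cannot persist longer by more than a factor polynomial in $d$. It remains open whether that factor can be removed. It is also open what happens for $\lambda$ of order $n^{-1/2}$, where our bounds place the threshold for selection instability between $4^d$ and $9^d$, up to polynomial factors.

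## Appendix A
## Proof of Theorem 3

*Proof:* For the upper bound, apply (8) with $\mathcal S=\{-1,0,1\}^d$ and $\pi=0$. Its derivation did not use boundedness.

For the lower bound, let $k=\min\{d-1,\lfloor\log_3(\sqrt n/3)\rfloor\}$. We use $k+1$ features, indexed $0,\dots,k$, and set the others to zero. Put

$$p=\frac1{2k},\qquad\xi=\frac1{4k},\qquad\Lambda=\frac3{1-2\xi},\qquad\lambda=\delta^{2k}.$$

Define linear functions of $\mathbf w$ by $v_0=w_0$, $u_0=\sqrt n\,v_0$, and

$$v_j=\frac{\lambda w_j}{p\,\delta^{2j}},\qquad u_j=\Lambda(u_{j-1}-2v_j)\qquad(1\le j\le k).$$

Give probability $1/4$ to each of the main samples $(\pm1,\mathbf e_0)$. For $1\le j\le k$, give probability $p$ to the gate sample with label zero and $\mathbf a^\top\mathbf w=\delta^j(v_j-u_{j-1})$. Its entries are $O(\delta)$, so it lies in $\mathcal Z$ for small $\delta$.

Consider a set of size $m$ with $N\ge1$ main samples, whose labels sum to $D$, and with $N_j\ge1$ copies of the $j$th gate sample. Up to a constant, the objective is

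$$\frac N{2m}\Big(v_0-\frac DN\Big)^2+\lambda|v_0|+\sum_{j=1}^k\delta^{2j}\Big[\frac{N_j}{2m}(v_j-u_{j-1})^2+p|v_j|\Big].$$

It is strictly convex. Write $\operatorname{soft}(u,t)=\operatorname{sign}(u)(|u|-t)_+$ and $t_j=pm/N_j$. The optimality conditions read

$$v_0=\operatorname{soft}(D/N+\rho_0,\lambda m/N),\qquad v_j=\operatorname{soft}(u_{j-1}+\rho_j,t_j).$$

As in Lemma 1, $\rho_j$ collects the contributions of the later quadratic terms, and $\|\boldsymbol\rho\|=O(\delta^2\|\mathbf v\|)$. Let $\mathbf v^*$ solve the recursion

$$v_0=D/N,\qquad v_j=\operatorname{soft}(u_{j-1},t_j). \tag{11}$$

Induction gives $\|\mathbf v-\mathbf v^*\|=O(\|\boldsymbol\rho\|+\lambda)$, and hence $\|\mathbf v-\mathbf v^*\|=O(\delta^2)$. If $|u_{j-1}|\ne t_j$ in (11) for all $j\ge1$, then for small $\delta$ the minimizer selects the same features among $1,\dots,k$ as $\mathbf v^*$. Fix one $\delta$ that works for all such sets of size at most $2n$.

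Now fix $m\in(n,2n]$, and consider the two extensions of $S_{m-1}$ by a main sample. Since $k\le\log n$, Hoeffding's inequality shows that with probability at least $1/2$ they have $N\ge n/4$ and $|t_j-1|\le\xi$ for all $j$. Condition on such gate counts.

In (11), $u_j$ is obtained from $u_{j-1}$ by the map $u\mapsto\Lambda(u-2\operatorname{soft}(u,t_j))$. Consider the three closed intervals of radius $1-2\xi$ centered at $-2t_j$, $0$ and $2t_j$. They are disjoint and lie in $[-3,3]$. Each is mapped affinely onto $[-3,3]$, with slope $\pm\Lambda$. On the middle interval $|u|<t_j$, and on the outer ones $|u|>t_j$.

Pulling back through all $k$ maps gives $3^k$ disjoint intervals of values of $u_0$ in $[-3,3]$. Each has length

$$6\Lambda^{-k}\ge3^{1-k}\ge9/\sqrt n.$$

Consecutive intervals give different supports: at the first level where they separate, one uses the middle branch and the other an outer branch.

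The possible values of $u_0=\sqrt nD/N$ are spaced $2\sqrt n/N\le8/\sqrt n$ apart, so each interval contains one. The support of the minimizer therefore differs on at least $3^k-1$ consecutive pairs of values of $D$, all with $|D|\le3N/\sqrt n\le5\sqrt N$.

The label sum of $S_{m-1}$ is conditionally a sum of $N-1$ fair signs. It equals the midpoint of any given pair with probability at least $c/\sqrt n$. When it does, at least one of the two extensions changes the support, and that extension occurs with probability $1/4$. Hence

$$\Pr(\operatorname{supp}\mathbb L_m\ne\operatorname{supp}\mathbb L_{m-1})\ge c(3^k-1)/\sqrt n\ge c\min\{1,3^d/\sqrt n\}.$$

Averaging over $m$ proves the theorem. □
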